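\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{mdframed}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\hk}{\hat{\kappa}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Riemannian Gradient-Only Method with Nearly Optimal\\
Stochastic Complexity in Dimensions Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many noisy gradients are needed to find a point $x$ with $\|\grad f(x)\|\le\epsilon$ on a fixed complete Riemannian manifold. The function $f$ is possibly nonconvex, bounded below and has Lipschitz gradient. The noise is unbiased with bounded variance, and values of $f$ are not available. For this problem, stochastic gradient methods guarantee a complexity of order $\epsilon^{-4}$. In dimensions two and three, we give a randomized method that needs $\Ot(\epsilon^{-2})$ gradients when the sectional curvature is nonnegative and $\Ot(\epsilon^{-3})$ when it is bounded below. Both bounds are optimal up to logarithms, even for convex functions: the first in Euclidean space, and the second on Hadamard manifolds of pinched negative curvature and on the $2\times2$ positive definite matrices. Three is the exact threshold: in Euclidean and hyperbolic spaces of dimension at least four, polynomially more gradients are necessary. With exact gradients, the method needs $\Ot(\epsilon^{-4/3})$ calls in the Euclidean plane, which disproves a conjecture of Chewi, Bubeck and Salim. The method uses known bounds on the problem constants, and only oracle calls are counted.
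\end{abstract}

\noindent{\bf Key words:} Riemannian Optimization $\cdot$ Stochastic Gradients $\cdot$ Objective-Function-Free Methods $\cdot$ Worst-Case Complexity $\cdot$ Lower Bounds\\
\noindent{\bf AMS subject classification:} 65K05 $\cdot$ 68Q25 $\cdot$ 90C15 $\cdot$ 90C26

\section{Introduction}

\subsection{Motivation and Contributions}

Let $M$ be a complete Riemannian manifold of dimension $n\ge2$, and let $f:M\to\R$ have an $L$-Lipschitz gradient and satisfy $f(x_0)-\inf f\le\Delta$. We look for an \emph{$\epsilon$-stationary point}, that is, a point $x$ with $\|\grad f(x)\|\le\epsilon$. Bento, Grapiglia, Louzeiro and Zhang \cite{BGLZ} recently analyzed the Riemannian AdaGrad-Norm iteration
\[
\beta_{k+1}=\beta_k+\|\grad f(x_k)\|^2,\qquad
x_{k+1}=\exp_{x_k}\Big(-\frac{\eta}{\sqrt{\beta_{k+1}}}\grad f(x_k)\Big),
\]
called MAdaGrad. It never evaluates $f$, and with exact gradients it solves the problem in $\mathcal O(\epsilon^{-2})$ iterations. A lower bound on the curvature appears in their analysis of convex functions, but not in the nonconvex case.

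Methods that avoid function values are most useful when the gradients are noisy, which is the setting for which AdaGrad-Norm was designed. If the noise has variance at most $\sigma^2$, stochastic gradient descent needs $\mathcal O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ gradients \cite{GL}. AdaGrad-Norm has the same exponent, up to logarithms, when the gradient is bounded \cite{WWB}. The exponent four is optimal if the dimension may grow with $1/\epsilon$ \cite{ACDFSW}. A Riemannian problem, however, is posed on one given manifold. How many gradients does a method without function values really need there? Does the answer depend on the curvature when $f$ is nonconvex?

We answer both questions, up to logarithms, in dimensions two and three. Suppose that the sectional curvature satisfies $K\ge\kappa$ with $\kappa\le0$. For $n\le3$, fixed $\sigma>0$ and small $\epsilon$, our method needs
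\begin{equation}\label{eq:intro}
\Ot\left(\frac{\sigma^2}{\epsilon^2}\Big(1+\frac{\sqrt{|\kappa|}\,\Delta}{\epsilon}\Big)+\frac{L\Delta}{\epsilon^2}\right)
\end{equation}
gradients (Theorem~\ref{thm:upper}). On the simply connected space $\HH^n_\kappa$ of constant curvature $\kappa$, the first term is necessary even for convex functions (Theorem~\ref{thm:convex}). The optimal exponent is therefore two in $\R^2$ and $\R^3$. It is three in hyperbolic space of these dimensions, and also on the three-dimensional manifold $\mathbb P^2_{++}$ of $2\times2$ positive definite matrices. In these spaces, negative curvature costs a full power of $1/\epsilon$, whereas nonconvexity costs no power at all.

We then show that this stops exactly at dimension three. For $n\ge4$, put
\begin{equation}\label{eq:an}
a_n=\frac{(n-3)^2}{2n(n-1)}>0 .
\end{equation}
Theorem~\ref{thm:four} shows that the exponent is at least $2+2a_n$ in $\R^n$ and at least $3+a_n$ in hyperbolic space. Table~\ref{tab} summarizes these results. For $n\ge4$ we do not determine the exact exponent.

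\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
dimension & $\R^n$ & $\HH^n_\kappa$, $\kappa<0$\\
\midrule
$n=2,3$ & $2$ & $3$\\
$n=4$ & between $2+\frac1{12}$ and $3$ & between $3+\frac1{24}$ and $\frac72$\\
$n\ge5$ & at least $2+2a_n$ & at least $3+a_n$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\epsilon$ in the optimal number of noisy gradients, for fixed $L,\Delta,\sigma>0$. The upper bounds hold on all complete manifolds with $K\ge0$ and $K\ge\kappa$, respectively.}
\label{tab}
\end{table}

The method is also of interest when $\sigma=0$. Chewi, Bubeck and Salim \cite{CBS} proved that deterministic methods using only gradients need $\Omega(\epsilon^{-2})$ calls in every Euclidean dimension. They conjectured the same bound for randomized methods in dimension two. The conjecture is false: $\Ot(\epsilon^{-4/3})$ calls suffice on every complete surface with $K\ge0$, and $\Ot(\epsilon^{-5/3})$ suffice if $K\ge\kappa$ (Corollary~\ref{cor:exact}).

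The role of dimension three has a simple explanation. The method reconstructs $f$, up to a constant, on spheres of radius $r$, with accuracy about $\epsilon r$. It does so by integrating noisy gradients along a tree of geodesic segments. At length scale $h$ the tree has about $(r/h)^{n-1}$ segments, and each one requires about $(\sigma h/\epsilon r)^2$ samples. The cost of that scale is $(\sigma/\epsilon)^2(r/h)^{n-3}$, so fine scales are affordable when $n\le3$. When $n\ge4$, the same count lets us hide narrow valleys in the noise.

\subsection{Related Literature}

The study of stationary points in fixed dimension goes back to Vavasis \cite{Vav}. Bubeck and Mikulincer \cite{BM} introduced gradient flow trapping. Hollender and Zampetakis \cite{HZ} simplified it and obtained the sharp bound $\Theta(\epsilon^{-1})$ in $\R^2$. These algorithms are Euclidean and use exact function values; see \cite{FD,ZSS} for recent developments. The outer loop of our method is an adaptation of theirs. In particular, the notion of trap in Section~\ref{sec:method} is the invariant of \cite{HZ}, and scanning circles is discussed informally in \cite[Section~3]{BM}. Methods that use only exact gradients were classified in dimension one in \cite{CBS}. We are not aware of earlier sharp exponents for nonconvex functions and bounded-variance gradients in dimension two or three, even in Euclidean space. For \emph{convex} functions on $\R^n$, the order $\sigma^2\epsilon^{-2}$ is due to Foster et al.\ \cite{FSSSSW}.

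Our reconstruction of $f$ combines classical tools: stratified sampling \cite{Haber}, the median of independent estimates \cite{NY}, and multilevel Monte Carlo \cite{Hein}. Sampling a gradient at a random point of a segment, in order to estimate a difference of function values, is used in \cite{ZLJSJ,CBS}.

Hamilton and Moitra \cite{HM} discovered that exponential volume growth slows down convex optimization with inexact gradients, and Criscitiello and Boumal \cite{CB} extended this to exact oracles. Theorem~\ref{thm:convex} joins their volume argument with the standard use of Fano's inequality in stochastic optimization \cite{RR}. Lower bounds based on a hidden descending path appear in \cite{Vav,BM}. With noisy gradients a path does not cost much to follow, because its walls become steep. The new ingredient in Theorem~\ref{thm:four} is to store the accumulated depth alternately in wide and in narrow wells, so that the path has to be found again many times.

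\subsection{Contents}

Section~\ref{sec:prelim} fixes the notation and collects the facts from geometry and information theory that we use. The method and its auxiliary results are in Section~\ref{sec:method}. Section~\ref{sec:bounds} contains the upper bound, the lower bound for convex functions, and the lower bound in dimension at least four.

\section{Preliminary}\label{sec:prelim}

Manifolds are connected and complete, and have dimension $n\ge2$. We write $d$ for the distance, and $B(z,r)$, $\bar B(z,r)$ and $S(z,r)$ for the open ball, the closed ball and the metric sphere. Given $\kappa\le0$, we put $\hk=\sqrt{|\kappa|}$, with $1/\hk=+\infty$ if $\kappa=0$. Thus $\HH^n_0=\R^n$. The letters $C$ and $c$ denote positive constants that depend only on $n$, unless stated otherwise.

The gradient of $f$ is \emph{$L$-Lipschitz} if $\|P\grad f(x)-\grad f(y)\|\le L\,d(x,y)$ whenever $P$ is the parallel transport along a minimal geodesic from $x$ to $y$. This holds if $\|\hess f\|\le L$. It implies that $\|\grad f\|$ is $L$-Lipschitz, and that $(f\circ\gamma)'$ is $L$-Lipschitz along each minimal geodesic $\gamma$ of unit speed. Hence
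\begin{equation}\label{eq:taylor}
|f(\exp_xv)-f(x)-\langle\grad f(x),v\rangle|\le \tfrac L2\|v\|^2
\quad\text{if }\|v\|=d(x,\exp_xv).
\end{equation}

We use three comparison results \cite{CE,Lee}. Given $v,v'\in T_zM$, let $d_\kappa(v,v')$ be the distance between the endpoints of two geodesics of $\HH^2_\kappa$ that start at the same point, have lengths $\|v\|$ and $\|v'\|$, and form the same angle as $v$ and $v'$.
\begin{itemize}
\item If $K\ge\kappa$ and the geodesics defined by $v$ and $v'$ are minimal, then $d(\exp_zv,\exp_zv')\le d_\kappa(v,v')$ (Toponogov).
\item If $M$ is a Hadamard manifold with $K\le\kappa$, then $d(\exp_zv,\exp_zv')\ge d_\kappa(v,v')$.
\item If $M$ is a Hadamard manifold with $K\ge\kappa$, then the eigenvalues of the Hessian of $\frac12d^2(\cdot,q)$ at $x$ lie in $[1,\,1+\hk\,d(x,q)]$.
\end{itemize}

An \emph{$h$-net} of a set is a maximal subset whose points are at mutual distances greater than $h$. Each point of the set is within distance $h$ of the net.

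\begin{lemma}\label{lem:net}
Suppose that $K\ge\kappa$ and $0<h\le r\le1/\hk$. Then an $h$-net of $S(z,r)$ has at most $C(r/h)^{n-1}$ points, and an $(r/4)$-net of $\bar B(z,r)$ has at most $C$ points.
\end{lemma}
\begin{proof}
Write the points of the net as $y_i=\exp_zv_i$ with $\|v_i\|=d(z,y_i)$. The exponential map of $\HH^2_\kappa$ is $\sinh(1)$-Lipschitz on the disc of radius $1/\hk$. By Toponogov's theorem, $d(y_i,y_j)\le\sinh(1)\|v_i-v_j\|$. Both claims now follow from the Euclidean packing bounds in $T_zM$.
\end{proof}

The \emph{Gaussian oracle} of a vector field $g$ answers a call at $x$ with $g(x)+\xi$, where $\xi$ is an independent centered Gaussian vector in $T_xM$ with covariance $(\sigma^2/n)I$. Run a randomized algorithm, which makes a bounded number of calls $x_1,x_2,\dots$, with the Gaussian oracles of $g$ and of $g'$. By the chain rule, the laws $\mathsf P_g$ and $\mathsf P_{g'}$ of the transcript (random seed, calls and answers) satisfy
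\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathsf P_g\,\|\,\mathsf P_{g'})=\frac{n}{2\sigma^2}\,\E_g\sum_l\|g(x_l)-g'(x_l)\|^2 .
\end{equation}
We also use two standard inequalities \cite{CT}. Pinsker's inequality states that $|\mathsf P(A)-\mathsf P'(A)|\le\sqrt{\mathrm{KL}(\mathsf P\|\mathsf P')/2}$. Fano's inequality states that a uniformly chosen law among $\mathsf P_1,\dots,\mathsf P_q$ is identified with probability at most $(\log2+\max_i\mathrm{KL}(\mathsf P_i\|\mathsf P_0))/\log q$, for any law $\mathsf P_0$.

\section{A Riemannian Gradient-Only Method}\label{sec:method}

We work under the following assumptions.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A1.}] $f:M\to\R$ has an $L$-Lipschitz gradient.
\item[\textbf{A2.}] $f(x_0)-\inf f\le\Delta$.
\item[\textbf{A3.}] The sectional curvature of $M$ satisfies $K\ge\kappa$, where $\kappa\le0$.
\item[\textbf{A4.}] A call to the oracle at $x$ returns a random vector $G\in T_xM$ that, given $x$, is independent of the past and satisfies $\E G=\grad f(x)$ and $\E\|G-\grad f(x)\|^2\le\sigma^2$.
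\end{itemize}
\end{mdframed}
An algorithm knows $M$, $x_0$, $L$, $\Delta$, $\kappa$, $\sigma$ and $\epsilon$. It has access to $f$ only through the oracle, and geometric computations are free. We denote by $Q(M)$ the least $T$ for which some randomized algorithm, using at most $T$ calls, returns an $\epsilon$-stationary point with probability at least $2/3$ for every function and oracle satisfying A1, A2 and A4. Define
\begin{equation}\label{eq:NR}
N=\frac{L\Delta}{\epsilon^2},\qquad R=\min\Big\{N,\frac{L}{\hk\epsilon}\Big\},\qquad
\nu=\max\Big\{\frac23,\frac{n-1}2\Big\}.
\end{equation}
Note that $N/R=\max\{1,\hk\Delta/\epsilon\}$. The notation $\Ot$ hides a factor $C(1+\log N)^C$.

Multiply all distances by $L/\epsilon$ and multiply $f$ by $L/\epsilon^2$. This replaces $(\epsilon,L,\Delta,\sigma,\hk)$ by $(1,1,N,\sigma/\epsilon,\hk\epsilon/L)$. \emph{In the rest of this section we use these units}, so that $\epsilon=L=1$ and $R=\min\{N,1/\hk\}$. We assume that $R\ge1$.

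\begin{lemma}\label{lem:edge}
Suppose that A1 and A4 hold. Let $h,\eta>0$, $0<\pi\le1/2$ and $d(x,y)\le h$. With
\begin{equation}\label{eq:edge}
C\left(1+\frac{\sigma^2h^2}{\eta^2}+\Big(\frac{h^2}{\eta}\Big)^{2/3}\right)\log\frac1\pi
\end{equation}
calls one can estimate $f(y)-f(x)$ within $\eta$, or $\grad f(x)$ within $\eta/h$, with probability at least $1-\pi$.
\end{lemma}
\begin{proof}
Let $\gamma:[0,\ell]\to M$ be a minimal geodesic of unit speed from $x$ to $y$. Divide $[0,\ell]$ into $u$ equal intervals. Draw $t_j$ uniformly and independently in the $j$th interval, and let $G_j$ be the answer at $\gamma(t_j)$. Then
\[
Y=\frac\ell u\sum_{j=1}^u\langle G_j,\gamma'(t_j)\rangle
\]
has mean $f(y)-f(x)$. The terms of the sum are independent. Since $(f\circ\gamma)'$ is $1$-Lipschitz, each has variance at most $\sigma^2+\ell^2/(4u^2)$. Hence
\[
\operatorname{Var}Y\le\frac{\sigma^2h^2}{u}+\frac{h^4}{4u^3}\le\frac{\eta^2}4
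\qquad\text{for}\quad u=\Big\lceil\frac{8\sigma^2h^2}{\eta^2}+\Big(\frac{2h^4}{\eta^2}\Big)^{1/3}\Big\rceil .
\]
By Chebyshev's inequality, the error of $Y$ exceeds $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\pi)\rceil$ independent copies fails with probability at most $\pi$. For the gradient, apply the same argument to averages of answers at $x$, in each coordinate of an orthonormal basis, with accuracy $\eta/(h\sqrt n)$ and failure probability $\pi/n$.
\end{proof}

The next lemma recovers $f$ on a whole sphere. We write $u_+=\max\{u,0\}$.

\begin{lemma}\label{lem:scan}
Suppose that A1, A3 and A4 hold. Let $0<r\le1/\hk$, $d(x,z)\le4r$, $0<\eta\le r^2$ and $0<\pi\le1/2$, and put $X=r^2/\eta$. There is a procedure $\mathrm{Scan}(x,z,r,\eta)$ that makes at most
\begin{equation}\label{eq:scancost}
C\left(\frac{\sigma^2r^2}{\eta^2}X^{(n-3)_+/2}+X^{\nu}\right)\log^4\frac{2X}{\pi}
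\end{equation}
calls and returns a bounded function $F$ on $S(z,r)$ such that, with probability at least $1-\pi$,
\begin{equation}\label{eq:scan}
|F(y)-(f(y)-f(x))|\le\eta\qquad\text{for all }y\in S(z,r).
\end{equation}
\end{lemma}
\begin{proof}
Put $h_j=2^{-j}r$, and let $\ell\ge0$ be the least integer with $h_\ell^2\le\eta$. Then $2^\ell\le2\sqrt X$. For $0\le j\le\ell$, let $E_j$ be an $h_j$-net of $S(z,r)$. By Lemma~\ref{lem:net}, $|E_j|\le C2^{j(n-1)}$.

Assign to each point of $E_0$ the parent $x$. For $j\ge1$, assign to each point of $E_j$ a parent in $E_{j-1}$ within distance $h_{j-1}$. Each point of $E_j$ is then within $5h_j$ of its parent. Use Lemma~\ref{lem:edge} to estimate the difference of $f$ between each point and its parent within $\eta/(4\ell+4)$. Adding these estimates along the line of ancestors of $y'\in E_\ell$ gives a number $\hat f(y')$ within $\eta/4$ of $f(y')-f(x)$. Compute also a vector $\hat g(y')$ within $\eta/(4h_\ell)$ of $\grad f(y')$. There are at most $CX^{(n-1)/2}$ estimates in total, and we divide the failure probability $\pi$ equally among them.

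Given $y\in S(z,r)$, choose $y'\in E_\ell$ and $v\in T_{y'}M$ with $y=\exp_{y'}v$ and $\|v\|=d(y',y)\le h_\ell$. Define
\[
F(y)=\hat f(y')+\langle\hat g(y'),v\rangle .
\]
If all estimates are accurate, then \eqref{eq:taylor} bounds the error of $F(y)$ by $\eta/4+\eta/4+h_\ell^2/2\le\eta$. This proves \eqref{eq:scan}.

By \eqref{eq:edge}, the number of calls is at most
\[
C(\ell+1)^2\log\frac{2X}\pi\;\sum_{j=0}^\ell\left(2^{j(n-1)}+\frac{\sigma^2r^2}{\eta^2}\,2^{j(n-3)}+X^{2/3}\,2^{j(n-7/3)}\right).
\]
For $j\le\ell$, the first and third terms are at most $CX^\nu$, and $2^{j(n-3)}\le CX^{(n-3)_+/2}$. Since $\ell+1\le C\log(2X/\pi)$, we obtain \eqref{eq:scancost}.
\end{proof}

We can now state the method. Its first step moves by a distance $R$ for as long as this gives a sufficient decrease. The remaining steps shrink a region that contains a nearly stationary point.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Riemannian gradient-only trapping (in units with $\epsilon=L=1$).
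\\[0.2cm]
\noindent\textbf{Step 0.} Set $x:=x_0$, $J:=\lceil\log_2(4R)\rceil$ and $\theta:=1/(4J)$.
\\[0.2cm]
\noindent\textbf{Step 1.} Compute $F=\mathrm{Scan}(x,x,R,R/16)$. If some $y\in S(x,R)$ has $F(y)\le-R/8$, and fewer than $\lfloor16N/R\rfloor$ moves have been made, move to $x:=y$ and repeat Step~1. Otherwise set $z:=x$, $r:=R$, $U:=B(x,R)$ and $\delta:=1/4$.
\\[0.2cm]
\noindent\textbf{Step 2.} Set $\eta:=\theta r/16$ and let $\{z_i\}$ be an $(r/4)$-net of $\bar B(z,r)$. Compute $F_i=\mathrm{Scan}(x,z_i,r/2,\eta)$ for each $i$. On $\Gamma=\overline U\cap\bigcup_iS(z_i,r/2)$ define
\[
\Phi(y)=F_i(y)+\eta+\delta\,d(x,y),
\]
where $i$ is the first index with $y\in S(z_i,r/2)$. Let $\mu=\inf_\Gamma\Phi$, with $\mu=+\infty$ if $\Gamma$ is empty. If $\mu\ge-\eta$, set $x^+:=x$. Otherwise choose $x^+\in\Gamma$ with $\Phi(x^+)\le\mu+\eta$.
\\[0.2cm]
\noindent\textbf{Step 3.} Choose $i$ with $d(x^+,z_i)\le r/4$, and set
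\[
(x,\,z,\,r,\,U,\,\delta):=(x^+,\ z_i,\ r/2,\ U\cap B(z_i,r/2),\ \delta+\theta).
\]
If Step~2 has been executed $J$ times, \textbf{return} $x$. Otherwise go to Step~2.
\end{mdframed}

After Step~1 we always have $x\in B(z,r)$ and $U\subset B(z,r)$. Moreover, $1/4<r\le R$ in every execution of Step~2. Hence all scans meet the hypotheses of Lemma~\ref{lem:scan}, whatever the oracle answers. We call a scan \emph{accurate} if \eqref{eq:scan} holds. We call $(U,x,\delta)$ a \emph{trap} if $U$ is a bounded open set, $x\in U$, and
\begin{equation}\label{eq:trap}
f(y)-f(x)+\delta\,d(x,y)>0\qquad\text{for all }y\in\partial U .
\end{equation}

\begin{lemma}\label{lem:trap}
If $(U,x,\delta)$ is a trap, then $\|\grad f(\bar x)\|\le\delta$ for some $\bar x\in U$.
\end{lemma}
\begin{proof}
Let $\bar x$ minimize $f+\delta\,d(x,\cdot)$ on the compact set $\overline U$. The minimum is at most $f(x)$, so $\bar x\in U$ by \eqref{eq:trap}. The triangle inequality gives $f(y)\ge f(\bar x)-\delta\,d(\bar x,y)$ for all $y$ near $\bar x$, which implies the claim.
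\end{proof}

\begin{lemma}\label{lem:correct}
Suppose that A1--A4 hold and that all scans are accurate. Then Algorithm~1 returns a point $x$ with $\|\grad f(x)\|\le1$.
\end{lemma}
\begin{proof}
Each move in Step~1 decreases $f$ by at least $R/16$. By A2, at most $\lfloor16N/R\rfloor$ such moves are possible. Hence Step~1 ends with $F>-R/8$ on $S(x,R)$. Then $f-f(x)>-3R/16$ on this sphere, and $(B(x,R),x,1/4)$ is a trap.

We claim that Steps~2 and~3 turn a trap into a trap. Put $A(y)=f(y)-f(x)+\delta\,d(x,y)$. By \eqref{eq:scan}, $\Phi-2\eta\le A\le\Phi$ on $\Gamma$. In both cases of Step~2 we therefore have
\[
A(x^+)\le\min\{0,\mu+\eta\}.
\]
Since $A>0$ on $\partial U$, it follows that $x^+\in U$. For every $y$, the triangle inequality gives
\begin{equation}\label{eq:pivot}
f(y)-f(x^+)+\delta\,d(x^+,y)\ge A(y)-A(x^+).
\end{equation}
A boundary point $y$ of $U\cap B(z_i,r/2)$ belongs to $\partial U$ or to $\overline U\cap S(z_i,r/2)$. In the first case, the right side of \eqref{eq:pivot} is positive. In the second case, it is at least $(\mu-2\eta)-(\mu+\eta)=-3\eta$, while $\theta\,d(x^+,y)\ge\theta r/4=4\eta$. In both cases \eqref{eq:trap} holds for $x^+$ and $\delta+\theta$. This proves the claim.

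At the end, $\delta=1/2$ and $r=2^{-J}R\le1/4$. By Lemma~\ref{lem:trap}, some $\bar x\in B(z,r)$ has $\|\grad f(\bar x)\|\le1/2$. Since $d(x,\bar x)\le1/2$, the conclusion follows from A1.
\end{proof}

\section{Worst-Case Complexity Bounds}\label{sec:bounds}

We return to the original units, with $N$, $R$ and $\nu$ as in \eqref{eq:NR}. We first bound the cost of Algorithm~1, and then prove the two lower bounds.

\subsection{General Case}

\begin{theorem}\label{thm:upper}
Suppose that A1--A4 hold and that $\epsilon\le\min\{\sqrt{L\Delta},L/\hk\}$. Then Algorithm~1 returns an $\epsilon$-stationary point with probability at least $2/3$, and the number of oracle calls is
\begin{equation}\label{eq:upper}
\Ot\left(\Big(1+\frac{\hk\Delta}\epsilon\Big)\Big(\frac{\sigma^2}{\epsilon^2}R^{(n-3)_+/2}+R^\nu\Big)\right).
\end{equation}
In particular, it is bounded by \eqref{eq:intro} if $n\le3$.
\end{theorem}
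\begin{proof}
The hypothesis on $\epsilon$ means that $R\ge1$. We use the units of Section~\ref{sec:method}. By Lemma~\ref{lem:net}, the number of scans is at most a known number $q\le C(N/R+J)$. Give each scan the failure probability $\pi=1/(3q)$. Then all scans are accurate with probability at least $2/3$, and Lemma~\ref{lem:correct} applies.

In each scan, the ratio of the radius to the accuracy is at most $32J$, and $X\le16RJ$. By \eqref{eq:scancost}, each scan costs $\Ot(\sigma^2R^{(n-3)_+/2}+R^\nu)$ calls. Multiplying by $q$ and restoring the units gives \eqref{eq:upper}. If $n\le3$, then $\nu\le1$ and $(N/R)R^\nu\le N$, which gives \eqref{eq:intro}.
\end{proof}

For fixed $L$, $\Delta$ and $\kappa$, the number $R$ has order $\epsilon^{-2}$ if $\kappa=0$ and order $\epsilon^{-1}$ if $\kappa<0$. This gives the upper bounds in Table~\ref{tab}. Taking $n=2$ and $\sigma=0$ gives the following.

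\begin{corollary}\label{cor:exact}
Fix $L$, $\Delta$ and $\kappa<0$, and suppose that the gradients are exact. On a complete surface, Algorithm~1 needs $\Ot(\epsilon^{-4/3})$ gradients if $K\ge0$, and $\Ot(\epsilon^{-5/3})$ gradients if $K\ge\kappa$. It uses no function values.
\end{corollary}

For $M=\R^2$, this disproves the $\Omega(\epsilon^{-2})$ lower bound conjectured in \cite[Section~3]{CBS}. By \cite[Theorem~4]{CBS}, no deterministic method using only gradients achieves such a bound in the plane.

\subsection{Convex Case}

For the first lower bound we use the following assumption.
\begin{mdframed}
\begin{itemize}
\item[\textbf{A5.}] $M$ is a Hadamard manifold and, for some $\kappa_1\in[\kappa,0]$, either $K\le\kappa_1$ or $M$ contains a totally geodesic copy of $\HH^2_{\kappa_1}$ through $x_0$.
\end{itemize}
\end{mdframed}

\begin{theorem}\label{thm:convex}
Suppose that A3 and A5 hold, that $\sigma>0$ and $N\ge256$, and that $\epsilon\le L/(4\hk)$. Then
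\[
Q(M)\ge\frac{\sigma^2}{24\,n\,\epsilon^2}\Big(1+\frac{\sqrt{|\kappa_1|}\,\Delta}{\epsilon}\Big).
\]
The bound remains true if $f$ is required to be geodesically convex and the noise is Gaussian.
\end{theorem}
\begin{proof}
Put $\ell=4\epsilon/L$, $\rho=\Delta/(2\epsilon)$ and $k=\sqrt{|\kappa_1|}$, so that $k\ell\le\hk\ell\le1$. For $q\in\bar B(x_0,\rho)$ define
\[
f_q(x)=2\epsilon\sqrt{\ell^2+d^2(x,q)} .
\]
By Hessian comparison, $0\preceq\hess f_q\preceq2\epsilon(1/\ell+\hk)I\preceq LI$. Moreover, $f_q(x_0)-\min f_q\le2\epsilon\rho=\Delta$ and $\|\grad f_q\|\le2\epsilon$. Every $\epsilon$-stationary point of $f_q$ lies in $B(q,\ell)$.

Take a $2\ell$-net of a disc of radius $\rho$ in $\HH^2_{\kappa_1}$, and let $m$ be its cardinality. Compare areas, using $\sinh u\ge(u/4)e^{u/2}$ for $u\ge0$ and $\sinh u\le1.2u$ for $0\le u\le1$. Since $\rho/\ell=N/8\ge32$, we get
\[
m\ge\frac{\sinh^2(k\rho/2)}{\sinh^2(k\ell)}\ge\Big(\frac{\rho}{9.6\,\ell}\Big)^2e^{k\rho/2}\ge8\,e^{k\Delta/(4\epsilon)},
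\]
where the quotient is read as its limit if $k=0$. By A5 and the comparison of hinges, $\bar B(x_0,\rho)$ also contains $m$ points $q$ at mutual distances greater than $2\ell$. An $\epsilon$-stationary point of $f_q$ therefore identifies $q$ among them.

Run an algorithm with at most $T$ calls on the Gaussian oracle of $\grad f_q$. By \eqref{eq:KL}, the divergence of its transcript from the one obtained with the zero field is at most $2n\epsilon^2T/\sigma^2$. If the algorithm succeeds with probability at least $2/3$, Fano's inequality gives
\[
\frac{2n\epsilon^2T}{\sigma^2}\ge\frac23\log m-\log2\ge\frac13\log m\ge\frac1{12}\Big(1+\frac{k\Delta}{\epsilon}\Big).\qedhere
\]
\end{proof}

Endow $\mathbb P^2_{++}$ with the metric $\langle U,V\rangle_X=\operatorname{tr}(VX^{-1}UX^{-1})$ used in \cite{BGLZ}. It is isometric to $\R\times\HH^2_{-1/2}$, so it satisfies A3 and A5 with $\kappa=\kappa_1=-1/2$. Combining Theorems~\ref{thm:upper} and~\ref{thm:convex}, we obtain the sharp exponents.

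\begin{corollary}\label{cor:sharp}
Fix $L,\Delta,\sigma>0$ and let $\epsilon\to0$. Up to logarithmic factors:
\begin{enumerate}
\item[i)] $Q(M)$ has order $\epsilon^{-2}$ for $M=\R^2$ and $M=\R^3$;
\item[ii)] $Q(M)$ has order $\epsilon^{-3}$ for $M=\mathbb P^2_{++}$, and for every Hadamard manifold of dimension two or three with $\kappa\le K\le\kappa_1<0$.
\end{enumerate}
\end{corollary}

On $\HH^2_\kappa$ and $\HH^3_\kappa$, the two theorems also match in their dependence on $\sigma$, $\Delta$ and $\kappa$, provided that $R\ge256$ and $\sigma^2\ge\epsilon^2R^\nu$.

\subsection{The Case of Dimension at Least Four}

The lower bound rests on a random function whose descent path runs through $S$ nested regions, with $m$ obstacles in each. The next lemma lists the properties that we need. It is proved in Section~\ref{sec:family}. In this subsection, constants may also depend on the exponents $a$ and $a'$.

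\begin{lemma}\label{lem:family}
Let $n\ge4$ and $0<a'<a_n$. Let $H$ be sufficiently large and put $m=\lfloor H^{a'}\rfloor$. Let $S\ge1$ be an integer, and let $0\le k\le1/(6H)$, with $k=1/(6H)$ if $S\ge2$. On $M=\HH^n_{-k^2}$ there are a random smooth function $f$, random sets $M=\Sigma_0\supset\Sigma_1\supset\dots\supset\Sigma_S$, and pairwise disjoint deterministic sets $I_{j,i}$ $(1\le j\le S$, $1\le i\le m)$ with the following properties.
\begin{enumerate}
\item[i)] $\|\hess f\|\le C_1$, the function $f$ has a minimizer, and $f(x_0)-\min f\le C_1(H+(S-1)H\log H)$.
\item[ii)] $\|\grad f\|\ge1/256$ outside $\Sigma_S$.
\item[iii)] For each $(j,i)$ there are a $\sigma$-algebra $\F$ and a random vector field $g$ such that $g$ and $\Sigma_{j-1}$ are determined by $\F$, and $g=\grad f$ outside $\Sigma_{j-1}$. Moreover, for every $x\in M$,
\[
\Pr(x\in\Sigma_j\mid\F)\le\frac Cm,\qquad
\E\big[\|\grad f(x)-g(x)\|^2\mid\F\big]\le C\Big(\mathbf 1_{I_{j,i}}(x)+\frac1m\Big).
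\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:info}
In the setting of Lemma~\ref{lem:family}, let $\sigma\ge1/512$ and let $H$ be sufficiently large. An algorithm that makes at most $T<cSm\sigma^2$ calls to the Gaussian oracle of $\grad f$ returns a point of $\Sigma_S$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Let $T_0=\lfloor c_1m\sigma^2\rfloor$, where the small constant $c_1$ is fixed below. For large $H$ we have $T_0\ge c_1m\sigma^2/2$. Extend the run by making $T_0$ more calls at the returned point. Let $\mathcal A$ be the event that this point lies in $\Sigma_S$, and let $n_j$ be the number of calls in $\Sigma_{j-1}\setminus\Sigma_j$. We claim that
\begin{equation}\label{eq:claim}
\Pr(\mathcal A\text{ and }n_j<T_0/2)\le1/4,\qquad 1\le j\le S.
\end{equation}
The lemma follows from this claim with $c=c_1/8$. Indeed, on $\mathcal A$ we have $\sum_jn_j\le T<ST_0/4$, so $n_j<T_0/2$ for at least $S/2$ indices $j$. Summing \eqref{eq:claim} over $j$ gives $\Pr(\mathcal A)\le1/2$.

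Fix $j$. For $1\le i\le m$, define the \emph{$i$th truncated run} as follows. Stop the extended run once it has made $T_0$ calls in $\Sigma_{j-1}$. Stop it earlier if its next call would bring the number of calls in $\Sigma_{j-1}\cap I_{j,i}$ above $2T_0/m$. Let $\mathcal A_i$ be the event that this run makes more than $T_0/2$ calls in $\Sigma_j$.

Suppose that the event in \eqref{eq:claim} occurs. Then the extended run makes at least $T_0$ calls in $\Sigma_{j-1}$, and more than $T_0/2$ of the first $T_0$ such calls lie in $\Sigma_j$. At least half of the disjoint sets $I_{j,i}$ contain at most $2T_0/m$ of those $T_0$ calls. Hence $\mathcal A_i$ occurs for at least $m/2$ indices $i$, and it suffices to show that $\Pr(\mathcal A_i)\le1/8$ for every $i$.

Take $\F$ and $g$ from Lemma~\ref{lem:family}\,iii). Let $\mathsf P$ be the joint law of the random instance and the transcript of the $i$th truncated run. Let $\mathsf P_0$ be the corresponding law when the Gaussian oracle of $g$ answers the calls. The field $g$ and the stopping rule are determined by $\F$. Therefore, under $\mathsf P_0$, the transcript and the instance are conditionally independent given $\F$, and we may apply the bounds in iii) to each call.

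Only the calls in $\Sigma_{j-1}$ can lie in $\Sigma_j$ or contribute to \eqref{eq:KL}, and there are at most $T_0$ of them. Markov's inequality gives $\mathsf P_0(\mathcal A_i)\le C/m$. Applying \eqref{eq:KL} to each instance and averaging, we get
\[
\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P)\le\frac{C}{\sigma^2}\Big(\frac{2T_0}m+\frac{T_0}m\Big)\le Cc_1 .
\]
By Pinsker's inequality, $\mathsf P(\mathcal A_i)\le C/m+C\sqrt{c_1}$. This is at most $1/8$ if $c_1$ is small and $H$ is large.
\end{proof}

\begin{theorem}\label{thm:four}
Let $n\ge4$ and $0<a<a_n$, where $a_n$ is defined in \eqref{eq:an}. There are $c,R_0>0$, depending only on $n$ and $a$, such that for all $\kappa\le0$, $\sigma\ge\epsilon$ and $R\ge R_0$,
\[
Q(\HH^n_\kappa)\ge c\,\frac{\sigma^2}{\epsilon^2}\Big(1+\frac{\hk\Delta}{\epsilon}\Big)R^{a}.
\]
In particular, for fixed $L,\Delta,\sigma>0$ and $\epsilon\to0$, we have $Q(\R^n)=\Omega(\epsilon^{-2-2a})$, and $Q(\HH^n_\kappa)=\Omega(\epsilon^{-3-a})$ if $\kappa<0$.
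\end{theorem}
\begin{proof}
Work in units with $\epsilon=L=1$, and fix $a'\in(a,a_n)$. Put $\ell=512C_1$ and $C_2=512\,\ell\,C_1$, and choose
\[
k=\ell\hk,\qquad H=\min\Big\{\frac1{6k},\frac N{2C_2}\Big\},\qquad
S=1+\Big\lfloor\frac{N}{2C_2H\log H}\Big\rfloor .
\]
Then $cR\le H\le CR$, so $H$ is large if $R_0$ is large. If $S\ge2$, then $H<N/(2C_2)$, and hence $k=1/(6H)$. Thus Lemma~\ref{lem:family} applies.

Multiply the distances in that lemma by $\ell$, and multiply $f$ by $512\,\ell$. The manifold becomes $\HH^n_\kappa$. The new function has Hessian of norm at most $1$, initial gap at most $C_2(H+(S-1)H\log H)\le N$, and gradient of norm at least $2$ outside $\Sigma_S$. Noise of level $\sigma\ge1$ corresponds to noise of level $\sigma/512$ before the rescaling. By Lemma~\ref{lem:info},
\[
Q(\HH^n_\kappa)\ge cSm\sigma^2\ge c\,\sigma^2\frac{N}{H\log H}H^{a'}\ge c\,\sigma^2\frac NR\,R^a .\qedhere
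\]
\end{proof}

\subsubsection{A Class of Nonconvex Functions with a Hidden Valley}\label{sec:family}

We now prove Lemma~\ref{lem:family}. The function will increase with a coordinate $t$, except along a valley in which it decreases. The valley thus gets deeper as $t$ grows. At each obstacle, we move this depth into a wide well with a flat bottom, shift the valley to a random place on that bottom, and move the depth back into a narrow well. When $k>0$, the depth is left for good in a wide well after every $m$ obstacles. The expansion of hyperbolic space then provides room to start again inside that well.

\paragraph{Coordinates.}
Put $p=n-1\ge3$. We represent $M$ as $\R\times\R^p$ with the metric $dt^2+e^{2kt}|dy|^2$ and $x_0=(0,0)$. The fields $E_0=\partial_t$ and $E_l=e^{-kt}\partial_{y^l}$, $1\le l\le p$, form an orthonormal frame whose connection coefficients are $0$ or $\pm k$. Hence every smooth function $h$ satisfies
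\begin{equation}\label{eq:hess}
\|\hess h\|\le C\Big(\max_{l,l'}|E_lE_{l'}h|+k\|\grad h\|\Big).
\end{equation}

\paragraph{Parameters.}
For a small $\omega>0$, define
\[
r=\frac H{4m+3},\qquad w=H^{1/2+\omega},\qquad\rho=w^{(p+2)/p},\qquad P=6H\log\frac{4r}\rho .
\]
For $\omega=0$, the quantities $\rho/r$ and $m(w^2/\rho)^2(\rho/r)^p$ have the orders
\[
H^{a'-(p-2)/(2p)}\qquad\text{and}\qquad H^{a'(p+1)-(p-2)^2/(2p)} .
\]
Both exponents are negative, because $a'<a_n=(p-2)^2/(2p(p+1))$. We fix $\omega>0$ so small that they remain negative. For large $H$, we then have
\begin{equation}\label{eq:par}
2\le w\le\rho\le r,\qquad 8H\le P\le\frac{w^2}4,\qquad w^2\Big(\frac w\rho\Big)^p=1,\qquad
\Big(\frac{w^2}\rho\Big)^2\Big(\frac\rho r\Big)^p\le\frac1m .
\end{equation}
In particular, $w^2\ge\rho$ and $(\rho/r)^p\le1/m$. If $S\ge2$, then $e^{kP}=4r/\rho\ge4$.

Fix a smooth nondecreasing function $s:\R\to[0,1]$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $s'\le2$. For $z\in\R^p$, put
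\[
\varphi(z)=1-s(|z|-1),\qquad \psi(z)=\int_{|z|}^\infty s(2v-1)\big(1-s(v/\rho-3)\big)\,dv .
\]
Both functions are smooth and radially nonincreasing. We have $\varphi=1$ for $|z|\le1$ and $\varphi=0$ for $|z|\ge2$. The function $\psi$ is a truncated cone: $0\le\psi\le4\rho$, $|\nabla\psi|=1$ for $1\le|z|\le3\rho$, and $\psi=0$ for $|z|\ge4\rho$. Its first and second derivatives are bounded by $C$.

\paragraph{The path.}
For $1\le j\le S$, draw points $c_{j,1},\dots,c_{j,m+1}$ uniformly in the ball of radius $r$ of $\R^p$. Draw $\zeta_{j,1},\dots,\zeta_{j,m}$ uniformly in the ball of radius $\rho/2$. All draws are independent. Put $c'_{j,i}=c_{j,i}+\zeta_{j,i}$ and $c'_{j,0}=0$. Define new coordinates by
\[
t_j=t-(j-1)P,\qquad y_1=y,\qquad y_{j+1}=e^{kP}(y_j-c_{j,m+1}).
\]
The metric has the same form in each system $(t_j,y_j)$. We write $\tau_j=t_j/r$.

We define a path $y=\gamma(t)$ through its $y_j$-coordinate $\gamma_j(t)$. For $0\le t_j\le P$, let
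\[
\gamma_j(t)=\sum_{i=1}^{m+1}(c_{j,i}-c'_{j,i-1})\,s(\tau_j-4i+3)+\sum_{i=1}^m\zeta_{j,i}\,s(\tau_j-4i+1).
\]
Let $\gamma$ be constant for $t\le0$ and for $t_S\ge P$. It is constant near the junctions, so it is smooth. It travels to $c_{j,i}$ while $\tau_j\in[4i-3,4i-2]$ and, for $i\le m$, it shifts to $c'_{j,i}$ while $\tau_j\in[4i-1,4i]$. Downward induction on $j$, using $2re^{-kP}=\rho/2$ when $S\ge2$, gives
\begin{equation}\label{eq:path}
|\gamma_j(t)|\le2r\quad\text{if }t_j\ge0,\qquad |\gamma_j(t)-c_{j,m+1}|\le\rho/2\quad\text{if }\tau_j\ge4m+2 .
\end{equation}
Put
\[
z=e^{kt}(y-\gamma(t))=e^{kt_j}(y_j-\gamma_j(t)).
\]
The path moves only while $0\le t_j\le H$ for some $j$, and then $e^{kt_j}\le e^{1/6}<6/5$. Hence $e^{kt}|\gamma'|\le6$ and $e^{kt}|\gamma''|\le C/r$. Since $E_0z=kz-e^{kt}\gamma'$, on $\{|z|\le4\rho\}$ we have
\begin{equation}\label{eq:z}
|E_0z|\le7,\qquad |E_lz|=1\ \ (l\ge1),\qquad |E_lE_{l'}z|\le C/r\ \ (l,l'\ge0).
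\end{equation}

\paragraph{The depths.}
Let $t_*=(S-1)P+H$. Define the total depth $D$ by $D(t)=0$ for $t\le-2$ and
\[
D'(t)=2s(t+2)-2s(t-t_*).
\]
Let $F_0=0$, and let $F_j$ be the value of $D$ at the time when $\tau_j=4m+2$. We divide $D$ into the parts
\begin{align*}
D_{j,i}&=(D-F_{j-1})\big(s(\tau_j-4i+2)-s(\tau_j-4i)\big),\qquad 1\le i\le m,\\
D_{j,m+1}&=(F_j-F_{j-1})\,s(\tau_j-4m-2),\\
D_0&=D-\textstyle\sum_{j,i}D_{j,i}.
\end{align*}
Each part takes values in $[0,4P]\subset[0,w^2]$. Its first derivative is bounded by $C(1+w^2/r)\le Cw^2/\rho$, and its second derivative by $C$. The definitions and \eqref{eq:path} give the following facts.
\begin{itemize}
\item[(D1)] If $D_{j,i}(t)>0$, then $t_j\ge0$ and $|\gamma_j(t)-c_{j,i}|\le\rho/2$.
\item[(D2)] Each $D_{j,i}$ is constant for $t_j\ge H$. At any time, at most one $D_{j,i}$ with $i\le m$ is nonzero.
\item[(D3)] $D_0=0$ while $\tau_j\in[4i-1,4i]$, for $1\le i\le m$.
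\end{itemize}

\paragraph{The function.}
Let $V(y)=\frac1{32}\sqrt{1+|y|^2}$ and $\alpha=k^{-1}\log(1+kV)$, with $\alpha=V$ if $k=0$. Let $\beta(u)=\int_0^u(2s(v)-1)\,dv$. We define
\begin{equation}\label{eq:f}
f=f_0-\psi(z)-D_0(t)\,\varphi\Big(\frac zw\Big)-\sum_{j,i}D_{j,i}(t)\,\varphi\Big(\frac{y_j-c_{j,i}}\rho\Big),
\qquad f_0=\beta(t+\alpha)+\alpha .
\end{equation}
We call the three subtracted terms the \emph{cone}, the \emph{narrow well} and the \emph{wide wells}. The background $f_0$ equals $-t$ where $t+\alpha\le0$, and it equals $t+2\alpha$ plus a constant where $t+\alpha\ge1$. Its derivatives are
\begin{equation}\label{eq:f0}
E_0f_0=2s(t+\alpha)-1,\qquad E_lf_0=2s(t+\alpha)\,e^{-k(t+\alpha)}\partial_lV\quad(l\ge1).
\end{equation}
Finally, we set
\[
\Sigma_j=\{t_j\ge H,\ |y_j-c_{j,m+1}|\le4\rho\},\qquad I_{j,i}=\{4i-1<\tau_j\le4i+3\}.
\]
The sets $I_{j,i}$ are deterministic and disjoint. For $j\ge2$ we have $6re^{-kP}\le4\rho$, so
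\begin{equation}\label{eq:nested}
\Sigma_j\subset\{t_j\ge0,\ |y_j|\le6r\}\subset\Sigma_{j-1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
\textbf{Item i).} For $l,l'\ge1$ we have $E_l\alpha=e^{-k(t+\alpha)}\partial_lV$, $E_0E_l\alpha=-kE_l\alpha$, and
\[
E_{l'}E_l\alpha=e^{-2k(t+\alpha)}\big((1+kV)\,\partial_{l'}\partial_lV-k\,\partial_lV\,\partial_{l'}V\big).
\]
These are bounded on $\{t+\alpha\ge0\}$, because $|\nabla V|\le1$ and $\|\nabla^2V\|\le C/(1+|y|)$. Elsewhere $f_0=-t$. By \eqref{eq:hess}, $\|\hess f_0\|\le C$.

Next we use \eqref{eq:hess}, \eqref{eq:par}, \eqref{eq:z} and the bounds on the depths. The cone has gradient and Hessian of norm at most $C$. The narrow well has gradient of norm at most $Cw$ and Hessian of norm at most $C$. By (D1) and (D2), the wide well $(j,i)$ vanishes for $t_j\le0$, and its gradient and Hessian have norms at most $Ce^{-kt_j}w^2/\rho$ and $Ce^{-kt_j}$. When $S\ge2$, we sum over $j$ using (D2) and $e^{-kP}\le1/4$. We find that any sum of wide wells has gradient of norm at most $Cw^2/\rho$ and Hessian of norm at most $C$. Hence $\|\hess f\|\le C$.

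The function $f_0$ is coercive, with $f_0\ge-1$ and $f_0(x_0)\le1$. Moreover, $0\le f_0-f\le4\rho+2(t_*+3)$. Since $P\le CH\log H$, the remaining claims in i) follow.

\medskip
\noindent\textbf{Item ii).} Fix a point outside $\Sigma_S$. Let $Y=\sum_{l\ge1}(z^l/|z|)E_l$ be the unit vector pointing away from the path, with $Y=E_1$ if $z=0$. All wells are nonincreasing in the direction $Y$. This is clear for the narrow well. For a wide well of positive depth, the derivative in $y$ vanishes unless $|y_j-c_{j,i}|\ge\rho$, and then $\langle y_j-c_{j,i},\,y_j-\gamma_j\rangle\ge0$ by (D1). Writing $\Psi=f_0-f$ and using \eqref{eq:z}, we obtain
\begin{equation}\label{eq:radial}
-Y\Psi\ge|\nabla\psi(z)|,\qquad |E_0(\psi(z))|\le7\,|\nabla\psi(z)|.
\end{equation}
We distinguish three zones.
\begin{itemize}
\item[(a)] $|z|\le1$. Then $t<t_*$, since the point is outside $\Sigma_S$. By (D1), the point lies on the flat bottom of every well of positive depth. Hence $E_0\Psi=D'+E_0(\psi(z))$.
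\item[(b)] $1\le|z|\le3\rho$. Then $-Y\Psi\ge1$.
\item[(c)] $|z|\ge3\rho$. Then the narrow well vanishes. A wide well with $t_j\le H$ also vanishes, because its support lies in $\{|z|\le\frac52e^{1/6}\rho\}$. The other wide wells do not depend on $t$, by (D2). Hence $E_0\Psi=E_0(\psi(z))$.
\end{itemize}

\noindent\textbf{Case 1:} $t\ge1$. Then $\tilde f=f-2\alpha$ equals $t-\Psi$ up to a constant. In zone (b), $Y\tilde f\ge1$. In zone (a) we have $D'=2$. So in zones (a) and (c), $E_0\tilde f=\pm1-E_0(\psi(z))$, and \eqref{eq:radial} gives
\[
1\le|E_0\tilde f|+7\,Y\tilde f\le8\,\|\grad\tilde f\|.
\]
Since $\|\grad(2\alpha)\|\le1/16$, we conclude that $\|\grad f\|\ge1/16$.

\medskip
\noindent\textbf{Case 2:} $t<1$. Then $\gamma(t)=0$ and $Yf_0\ge0$, and \eqref{eq:radial} gives $Yf\ge Yf_0+|\nabla\psi(z)|$. This settles zone (b).

In zone (a), we claim that $E_0f_0-D'\le-1$. For $t\ge-1$ this holds because $D'=2$. For $t\le-1$ we have $|y|\le e^{k|t|}$, so
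\[
V(y)\le\frac{e^{k|t|}}{16}\le\int_0^{|t|}e^{ku}\,du .
\]
This means that $\alpha\le|t|$, and hence $E_0f_0=-1$. The claim follows, and as in Case~1 we get $\|\grad f\|\ge1/8$.

In zone (c), the same argument gives $\|\grad f\|\ge1/16$ if $|E_0f_0|\ge1/2$. Otherwise, \eqref{eq:f0} shows that $s(t+\alpha)>1/4$ and $0<t+\alpha<1$. As $|y|\ge|z|/e\ge1$, we obtain
\[
Yf\ge Yf_0\ge\frac1{2e}\cdot\frac1{32\sqrt2}>\frac1{256}.
\]

\medskip
\noindent\textbf{Item iii).} Fix $j$ and $i\le m$. Let $\F$ be generated by all draws with first index less than $j$, together with $c_{j,1},\dots,c_{j,i}$ and $\zeta_{j,1},\dots,\zeta_{j,i-1}$. It determines the coordinates $(t_j,y_j)$, the set $\Sigma_{j-1}$, and the restriction of $\grad f$ to $\{\tau_j\le4i-1\}$. Since $c_{j,m+1}$ is independent of $\F$,
\[
\Pr(x\in\Sigma_j\mid\F)\le(4\rho/r)^p\le C/m .
\]

On $\{\tau_j\le4i-1\}$, let $g=\grad f$. On $\{\tau_j>4i-1\}$, let $g$ be the gradient of the function obtained from \eqref{eq:f} by deleting the cone, the narrow well, and all wide wells that come after $(j,i)$ in lexicographic order. Then $g$ is determined by $\F$.

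It remains to consider a fixed point $x$ with $\tau_j>4i-1$. At such times, by (D1), all deleted terms are supported in $\{|y_j-\gamma_j(t)|\le4\rho\}$. By \eqref{eq:path} and \eqref{eq:nested}, it follows that $g=\grad f$ outside $\Sigma_{j-1}$. The narrow well is supported in $\{|y_j-\gamma_j(t)|\le2w\}$. Recall from item i) that the gradients of the cone, the narrow well and the deleted wide wells are bounded by $C$, $Cw$ and $Cw^2/\rho$, respectively.

\medskip
\noindent\textbf{Case 1:} $x\in I_{j,i}$. The cone contributes at most $C$ to the conditional second moment. By (D3), the narrow well contributes nothing if $\tau_j\le4i$. If $4i\le\tau_j\le4i+3$, then
\[
\gamma_j(t)=(1-u)(c_{j,i}+\zeta_{j,i})+u\,c_{j,i+1}
\]
for a deterministic $u\in[0,1]$. One of the two coefficients is at least $1/2$, so the conditional density of $\gamma_j(t)$ is at most $C\rho^{-p}$. By \eqref{eq:par}, the narrow well contributes at most $Cw^2(w/\rho)^p=C$. The only deleted wide well present at this time is $(j,i+1)$. It contributes at most $C(w^2/\rho)^2(\rho/r)^p\le C/m$.

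\medskip
\noindent\textbf{Case 2:} $\tau_j>4i+3$. Now $\gamma_j(t)=u\,c_{j,i'}+Z$ for a deterministic index $i'>i$, a deterministic $u\ge1/2$, and a vector $Z$ that depends only on the other draws. Hence the conditional density of $\gamma_j(t)$ is at most $Cr^{-p}$. By \eqref{eq:par}, the conditional second moment is at most
\[
C\Big(\frac\rho r\Big)^p+Cw^2\Big(\frac wr\Big)^p+C\Big(\frac{w^2}\rho\Big)^2\Big(\frac\rho r\Big)^p\le\frac Cm .
\]
This proves iii).
\end{proof}

\section{Conclusion}

We have determined, up to logarithms, how the number of noisy gradients needed to find an $\epsilon$-stationary point grows in dimensions two and three. The order is $\epsilon^{-2}$ in Euclidean space, and $\epsilon^{-3}$ on Hadamard manifolds of pinched negative curvature and on $\mathbb P^2_{++}$. A lower bound on the curvature, which enters the analysis of \cite{BGLZ} only for convex functions, thus governs the nonconvex problem as well. In Euclidean and hyperbolic spaces of dimension at least four, the exponents are strictly larger.

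Several questions remain open. We do not know the exact exponent in dimension four. With exact gradients and no function values, the randomized complexity in $\R^2$ lies between the bound $\Omega(\epsilon^{-1})$ of \cite{CBS} and our $\Ot(\epsilon^{-4/3})$. Finally, Algorithm~1 needs the problem constants and auxiliary geometric computations, and we have not tested it numerically. It would be useful to reach its oracle complexity with a method as simple and as free of tuning as MAdaGrad.

\begin{thebibliography}{99}
\small

\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199 (2023), 165--214.

\bibitem{BGLZ} G. C. Bento, G. N. Grapiglia, M. S. Louzeiro and D. Zhang. A Riemannian AdaGrad-Norm method. arXiv:2509.19682, 2025.

\bibitem{BM} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{Conference on Learning Theory}, 2020. arXiv:2001.02968.

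\bibitem{CE} J. Cheeger and D. G. Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.

\bibitem{CBS} S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. \emph{Algorithmic Learning Theory}, 2023. arXiv:2209.07513.

\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. 2nd ed., Wiley, 2006.

\bibitem{CB} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. \emph{Conference on Learning Theory}, 2022. arXiv:2111.13263.

\bibitem{FD} Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.

\bibitem{FSSSSW} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{Conference on Learning Theory}, 2019.

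\bibitem{GL} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23 (2013), 2341--2368.

\bibitem{Haber} S. Haber. A modified Monte-Carlo quadrature. \emph{Math. Comp.} 20 (1966), 361--368.

\bibitem{HM} L. Hamilton and A. Moitra. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.

\bibitem{Hein} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, Springer, 2001, 58--67.

\bibitem{HZ} A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. \emph{Conference on Learning Theory}, 2023. arXiv:2310.09157.

\bibitem{Lee} J. M. Lee. \emph{Introduction to Riemannian Manifolds}. 2nd ed., Springer, 2018.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

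\bibitem{RR} M. Raginsky and A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inform. Theory} 57 (2011), 7036--7056.

\bibitem{Vav} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.} 3 (1993), 60--80.

\bibitem{WWB} R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.} 21 (2020), no. 219.

\bibitem{ZLJSJ} J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{International Conference on Machine Learning}, 2020.

\bibitem{ZSS} H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

\end{thebibliography}

\end{document}
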